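# Approximating the Best Loop Cutset over All Representations of a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of inference by conditioning depends on which directed graph is used to write down a model. We compare cutsets with the best loop cutset of *any* network that represents the given one. Our main algorithm finds, in polynomial time and for arbitrary domain sizes, a conditioning set whose weight is at most twice this optimum. Each instance of the set is handled by propagation on a tree of the original tables. If the output must be a loop cutset in Pearl's sense and domain sizes lie between 2 and $r\ge4$, then the best possible ratio is exactly $1+\log_2 r$, assuming the Unique Games Conjecture. Within a Markov equivalence class, a network and a loop cutset can be chosen together with ratio 2.

## 1 Introduction

Inference by conditioning [Pe88] fixes the values of a set of variables, called a loop cutset, and solves one singly connected problem for each instance of that set. The weight of a cutset is the logarithm of its number of instances. Algorithms for finding a light cutset take the directed graph as given. Yet the graph is only one way of writing the distribution, and arc reversals [Sh86] produce many others.

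The choice matters. Suppose two roots $a,b$ with $r$ values each have two common binary children $s,t$. Every loop cutset contains $a$ or $b$, and so has at least $r$ instances. If the same distribution is factored in the order $s,t,a,b$, then $\{s,t\}$ is a loop cutset with four instances. We ask how much such rewriting can save, and whether a polynomial algorithm can compete with the best rewriting.

For a fixed network, Bar-Yehuda et al. [BGNR94] reduced the problem to the weighted vertex feedback set problem. Becker and Geiger [BG94] obtained ratio 2 with their algorithm MGA, as did Bafna, Berman and Fujito [BBF99]. The same ratio has since been derived by primal-dual methods [CGHW98] and by iterative rounding [CCK26]. It cannot be replaced by a smaller constant under the Unique Games Conjecture (UGC) [KR08] or, by a recent preprint, unless P = NP [Op26]. Conditioning has also been combined with clique trees [SAS94, BD04]. To our knowledge, none of this work measures a cutset against the loop cutsets of other networks.

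Let $\rho$ be the ratio of the largest to the smallest variable weight. Rewriting turns out to lower the optimal weight by a factor of at most $1+\rho$, and this factor is attained. Hence no algorithm that outputs a loop cutset of the given network has a constant ratio against all rewritings. We give three algorithms.

| Output | Compared with the best loop cutset of | Ratio |
|---|---|---|
| a loop cutset of the given network | any representation | $\max(3,1+\rho)$ |
| an equivalent network and a loop cutset of it | any equivalent network | 2 |
| a join cutset of the given network | any representation | 2 |

A join cutset is a set whose instantiation lets the network's own tables be arranged in a join tree. The last row is our main result. It retains the guarantee of MGA, namely the square of the optimal number of instances, against an optimum whose weight can be smaller by an unbounded factor. Under UGC both ratios of 2 are optimal. So is the first ratio when $\rho\ge2$, even for algorithms that may change the network.

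Section 2 defines the problem and isolates a property shared by the loop cutsets of all representations. Section 3 presents the algorithms, and Section 4 proves the lower bounds.

## 2 The Loop Cutset Problem over All Representations

A *network* $D$ is a directed acyclic graph on a set $V$ of variables, each with at least two values. The weight $w(v)$ is the base-2 logarithm of the number of values of $v$, and $w(S)=\sum_{v\in S}w(v)$. The input consists of the graph and the weights. Arithmetic on weights is counted at unit cost. The parents of $v$ are denoted by $\mathrm{pa}(v)$, and its *family* is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$.

A *set system* $H$ is a list of subsets of $V$, possibly with repetitions. Its *incidence graph* $G(H)$ has a node for each variable and for each set, and joins each set to its members. We write $H(D)$ for the list of families of $D$ and $G(D)$ for its incidence graph. This is the splitting graph of [BG94].

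A set $S\subseteq V$ is a *loop cutset* of $D$ if $G(D)-S$ is a forest. Equivalently, deleting the arcs that leave $S$ destroys all undirected cycles of $D$. We use MGA as a black box. Given a weighted undirected graph, it returns a vertex feedback set, that is, a set meeting all cycles, of at most twice the minimum weight. Nodes that may not be chosen get infinite weight.

A network $D'$ on $V$ *represents* $D$ if every d-separation of $D'$ holds in $D$. Then every distribution that factors according to $D$ also factors according to $D'$. Two networks are *equivalent* if each represents the other. Let $\ell(D)$ be the minimum weight of a loop cutset of $D$, and let

$$\ell^*(D)=\min\{\ell(D') : D' \text{ represents } D\}.$$

An arc $x\to y$ is *covered* if $\mathrm{pa}(y)=\mathrm{fa}(x)$. Reversing a covered arc gives an equivalent network. Chickering [Ch02], proving a conjecture of Meek, showed that $D'$ represents $D$ if and only if $D'$ is obtained from $D$ by a sequence of arc additions and reversals of covered arcs in which all the graphs are acyclic.

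The *remainder* of a set $f$ with respect to $S$ is $f\setminus S$. A *join tree* is a tree on a list of sets in which the sets containing any one variable form a subtree. We call $F$ a *join cutset* of $H$ if the remainders $f\setminus F$ have a join tree. Supersets of join cutsets are join cutsets.

The *primal graph* of a list of sets joins two variables when some set contains both. A join tree exists if and only if the primal graph is chordal and each of its cliques lies in one of the sets [BFMY83]. This can be tested in polynomial time [TY84].

A join cutset $F$ of $H(D)$ serves the same purpose as a loop cutset. Once $F$ is instantiated, each conditional probability table is a function of the remainder of its family. Propagation along the join tree [LS88] then handles that instance without creating a table larger than those of $D$.

The following notion links the different representations. A cycle of $G(H)-S$ is *trivial* if it consists of two variables $a,b$ and two sets whose remainders both equal $\{a,b\}$. We call $S$ a *weak cutset* of $H$ if every cycle of $G(H)-S$ is trivial. A pair of variables is *shared* if it lies in at least two sets of $H$.

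**Lemma 1** *Let $S$ be a weak cutset of $H$, and let $f$ be a set of $H$.*

*(a) If $f\setminus S$ contains a shared pair, then $|f\setminus S|=2$.*

*(b) $S$ remains weak when a set is deleted, or when a member is deleted from a set.*

*(c) If $|f\setminus S|\le2$, then $S$ remains weak when a subset $g$ of $f$ is added to $H$.*

**Proof:** In (a), the shared pair gives a cycle through $f$, which must be trivial. In (b), every cycle of the new graph is an old cycle, and it stays trivial. In (c), the node $g$ lies on a cycle only if $f$ and $g$ have the same remainder of size two. A cycle through both is then trivial. A cycle through $g$ but not $f$ becomes an old cycle when $g$ is replaced by $f$, so it is trivial as well. □

**Lemma 2** *Let $D'$ represent $D$, and let $S$ be a loop cutset of $D'$.*

*(a) $S$ is a weak cutset of $H(D)$.*

*(b) Every family of $D$ is contained in a family of $D'$.*

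*(c) If $|\mathrm{fa}(v)\setminus S|\ge3$ in $D$, then every arc of $D$ that enters or leaves $v$ is an arc of $D'$.*

**Proof:** Take Chickering's sequence $D=D_0,\dots,D_t=D'$. We show by backward induction that $S$ is weak for every $H(D_i)$. This is clear for $D_t$, and Lemma 1(b) handles the undoing of an addition.

A reversal of $x\to y$, with $P=\mathrm{pa}(x)$, keeps the set $B=P\cup\{x,y\}$ and replaces $P\cup\{x\}$ by $P\cup\{y\}$. Suppose $S$ is weak after the reversal. If $|B\setminus S|\ge3$, then $P\cup\{y\}$ and $B$ share a pair outside $S$, contrary to Lemma 1(a). Hence

$$|B\setminus S|\le2. \tag{1}$$

By Lemma 1(c) and (b), we may add $P\cup\{x\}$ and delete $P\cup\{y\}$. This proves (a).

Part (b) holds for each step of the sequence. For (c), the family of $v$ can only grow until an arc at $v$ is reversed. At that moment the family is contained in $B$, which Eq. 1 forbids. □

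**Theorem 3** *For every network, $\ell(D)\le(1+\rho)\,\ell^*(D)$. For every $r\ge2$ there are two equivalent networks with domain sizes 2 and $r$ whose values of $\ell$ differ by exactly this factor.*

**Proof:** Let $S$ attain $\ell^*(D)$. For each $s\in S$ whose family in $D$ has a remainder of size two, add one member of that remainder to $S$. The added weight is at most $\rho\,w(S)$.

By Lemma 2(a), every cycle of $G(D)-S$ has the form $a,\mathrm{fa}(u),b,\mathrm{fa}(v)$, with both remainders equal to $\{a,b\}$. Since $D$ is acyclic, $\{u,v\}\ne\{a,b\}$. So one of $u,v$ lies in $S$, and $a$ or $b$ has been added.

For the example, take the arcs $a\to b$, $a\to s$, $b\to s$, $s\to p$, $s\to q$, $p\to q$. Let $s$ be binary and let the other variables have $r$ values. A loop cutset must meet both $\{a,b\}$ and $\{s,p\}$, so $\ell(D)=1+\rho$. After the covered arc $b\to s$ is reversed, $\{s\}$ is a loop cutset. □

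## 3 Algorithms

### 3.1 Keeping the Network

By Theorem 3, MGA applied to $D$ has ratio at most $2(1+\rho)$ against $\ell^*(D)$. The two losses need not multiply. The next algorithm first removes small obstructions by local ratio steps [BE85] and then solves a feedback set problem on an incidence graph. This plan was used for block graph deletion in [AKLS16]. Here the order of the steps pays for the final repairs.

**ALGORITHM KN**

> **Input:** A network $D$.
> **Output:** A loop cutset of $D$.
>
> Set $w'\leftarrow w$. Throughout, $A=\{v:w'(v)=0\}$.
>
> 1. Visit the variables $v$ in topological order. While $v\notin A$ and $\mathrm{pa}(v)\setminus A$ contains a shared pair $\{a,b\}$ of $H(D)$:
>    - let $c$ be a third member of $\mathrm{pa}(v)\setminus A$ if there is one, and let $c=v$ otherwise;
>    - subtract $\delta=\min\{w'(a),w'(b),w'(c)\}$ from each of these three weights.
> 2. Let $X$ be the set of all $v$ for which $\mathrm{pa}(v)\setminus A$ still contains a shared pair. Obtain $G'$ from $G(D)$ by deleting $A$ and the nodes $\mathrm{fa}(v)$, $v\in X$.
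> 3. Let $B$ be the output of MGA on $G'$, with weights $w'$ on variables and infinite weights on sets.
> 4. Output $A\cup B$, together with one member of $\mathrm{pa}(v)\setminus A$ for each $v\in X$ for which this set misses $B$.

**Theorem 4** *KN outputs a loop cutset of $D$ of weight at most $\max(3,1+\rho)\,\ell^*(D)$.*

**Proof:** Each subtraction enlarges $A$, so there are at most $|V|$ of them. The weight of $v$ is untouched before its visit, and the visit has at most one subtraction with $c=v$. If $v\in X$, its visit ended because $v$ entered $A$. That subtraction therefore had $\delta=w(v)$, and its pair $\{a,b\}$ equals $\mathrm{fa}(v)\setminus A$ at the end. After Step 4, each family omitted from $G'$ has at most one member outside the output. Hence the output is a loop cutset.

Let $S$ attain $\ell^*(D)$. It is weak, so by Lemma 1(a) it meets every triple used in Step 1. Thus

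$$w(S)\ge w'(S)+\sum\delta. \tag{2}$$

A cycle of $G'-S$ would be a trivial cycle $a,\mathrm{fa}(u),b,\mathrm{fa}(v)$ with $a,b\notin A$ and, say, $v\notin\{a,b\}$. Then $v\in X$, which is impossible. So $G'-S$ is a forest and $w'(B)\le2w'(S)$.

Now $w(A\cup B)$ equals $w'(B)$ plus the sum, over all subtractions, of $\delta\,|\{a,b,c\}\cap(A\cup B)|$. Each term is at most $3\delta$. If Step 4 adds a variable for $v$, then the triple $\{a,b,v\}$ meets $A\cup B$ only in $v$, and the added variable weighs at most $\rho\,w(v)=\rho\delta$. So each subtraction accounts for at most $\max(3,1+\rho)\,\delta$ of the output, and Eq. 2 completes the proof. □

### 3.2 Choosing an Equivalent Network

An equivalence class can contain $|V|!$ networks, but their loop cutsets are the feedback sets of a single graph.

We use the following description of the class, which is computable in polynomial time [AMP97]. The variables are partitioned into *chain components*, each inducing a connected chordal graph when directions are ignored. All variables of a component $\tau$ have the same set $P_\tau$ of parents outside $\tau$. The equivalent networks are exactly those obtained by orienting each component acyclically so that the parents of any variable within its component form a clique.

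Define a multigraph $G^=$ on $V$ and some extra nodes as follows.

- For each component $\{v\}$ of size one, add a node of infinite weight joined to the members of $\mathrm{fa}(v)$.
- For each larger component $\tau$ and each maximal clique $K$ of $\tau$, add a new edge between every two members of $K\cup P_\tau$.
- For each larger component $\tau$, add one further edge between every two members of $P_\tau$.

**Theorem 5** *A set $S\subseteq V$ is a vertex feedback set of $G^=$ if and only if it is a loop cutset of a network equivalent to $D$. Such a network can be constructed from $S$ in polynomial time. Hence MGA applied to $G^=$ has ratio 2 against the best loop cutset in the class.*

**Proof:** Let $S$ be a loop cutset of an equivalent network $D'$. Let $K$ be a maximal clique of a larger component $\tau$, and let $x,y$ be its last two variables in $D'$, with $y$ last. The family of $y$ is $K\cup P_\tau$, and the family of $x$ contains all of this set except $y$.

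Two families of $D'$ have at most one common member outside $S$. So at most two members of $K\cup P_\tau$, and at most one member of $P_\tau$, lie outside $S$. Thus $K$ contributes at most one edge to $G^=-S$, and the further edges all disappear. Subdivide the edge of $K$ by the node $\mathrm{fa}(y)$. Different cliques use different nodes, so the result is a subgraph of the forest $G(D')-S$.

Conversely, let $G^=-S$ be a forest. In each larger component $\tau$, list the maximal cliques $K_1,K_2,\dots$ so that, for $i>1$, the set $Q_i=K_i\cap(K_1\cup\dots\cup K_{i-1})$ lies in an earlier clique. Put $Q_1=\emptyset$. Order the variables by the groups $K_i\setminus Q_i$, with the members of $S$ first in each group, and orient the edges forward. The parents within $\tau$ of a variable in group $i$ are the earlier members of $K_i$. So we obtain an equivalent network $D'$.

Since $G^=-S$ has no triangle and no parallel edges, at most two members of $K_i\cup P_\tau$, and at most one member of $Q_i\cup P_\tau$, lie outside $S$. The last variable of group $i$ has family $K_i\cup P_\tau$. If this family has two members outside $S$, then the last variable is one of them. So all other families of the group have remainders of size at most one. It follows that $G(D')-S$ arises from $G^=-S$ by subdividing edges and adding nodes of degree at most one, and is a forest. □

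### 3.3 The Join Cutset Algorithm

We now return to arbitrary representations. A loop cutset of another network may leave both members of a shared pair uninstantiated, so it need not be a feedback set of $G(D)$. The algorithm therefore rewrites the set system and uses modified degrees.

To *reduce* a set system, apply the following rules as long as possible.

- **R1.** Delete a set that has at most one member or is contained in another set of the list.
- **R2.** Delete a variable that lies in at most one set.
- **R3.** Suppose $a\in f$, $|f|\ge3$, and every three-element subset of $f$ containing $a$ includes a shared pair. Replace $f$ by $f\setminus\{a\}$ and the sets $\{a,x\}$, $x\in f\setminus\{a\}$.

**Lemma 6** *Reduction takes polynomial time. Every weak cutset of the original system is a weak cutset of the reduced system. Every join cutset of the reduced system is a join cutset of the original system.*

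**Proof:** R3 adds fewer than $|V|$ sets and lowers the total size of the sets with at least three members. The other rules shrink the system and do not raise that total. This bounds the time.

Let $S$ be weak. Lemma 1(b) covers R1 and R2. In R3, if $a\in S$, then $f\setminus\{a\}$ has the same remainder as $f$, and the new pairs lie on no cycle avoiding $S$. If $a\notin S$, then $|f\setminus S|\le2$ by Lemma 1(a), and Lemma 1(c) and (b) apply.

For the last claim, a set deleted by R1 can be attached to a join tree as a leaf. A variable deleted by R2 can be restored without changing the tree. R3 preserves the primal graph of the remainders, and each new set lies in an old one. So the criterion of [BFMY83] passes from the new remainders to the old ones. □

Let $H$ be a nonempty reduced system, let $G=G(H)$, and let $d$ denote degree in $G$. Every node has degree at least 2. We define a function $h$ on variables by the first case that applies. Unspecified values are zero.

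**Case 1.** Some set contains two disjoint shared pairs. Put $h=1$ on these four variables.

**Case 2.** Some cycle $C$ of $G$ has at most one node of degree above 2. Put $h=1$ on the variables of $C$.

**Case 3.** Call a set *crowded* if it contains a shared pair. A crowded set $f$ has at least three members, by R1. Its shared pairs intersect pairwise, so they form a star or a triangle. Let $a$ be a center of the star or a corner of the triangle. Then $a$ forms a shared pair with every other variable that occurs in a shared pair of $f$.

Since R3 does not apply, $f$ has a subset $\{a,c,c'\}$ that includes no shared pair. So $c$ and $c'$ occur in no shared pair of $f$. Fix two such variables and call them the *carriers* of $f$. They satisfy

$$f\cap g=\{c\}\quad\text{whenever $c$ is a carrier of $f$ and $c\in g\ne f$.} \tag{3}$$

Let $k(v)$ be the number of sets of which $v$ is a carrier, and put

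$$h(v)=d(v)-1+\tfrac12k(v).$$

Case 2 and the term $d(v)-1$ come from [BBF99]. Rule R3, Case 1 and the carriers deal with shared pairs.

**ALGORITHM JC**

> **Input:** A set system $H$ and nonnegative weights $w$.
> **Output:** A join cutset of $H$.
>
> 1. Reduce $H$. If no set remains, output $\emptyset$.
> 2. Compute $h$. Among the variables with $h(v)>0$, pick one that minimizes $\delta=w(v)/h(v)$.
> 3. Let $F'$ be the output of JC on the system obtained by deleting $v$ from all sets, with weights $w-\delta h$.
> 4. Output an inclusion-minimal join cutset $F\subseteq F'\cup\{v\}$ of the reduced system $H$.

The analysis rests on the following inequality, which holds for every minimal join cutset $F$ and every weak cutset $S$ of a reduced system:

$$h(F)\le2h(S). \tag{4}$$

We prove it in Section 3.4.

**Theorem 7** *Applied to $H(D)$, algorithm JC runs in polynomial time and outputs a join cutset of weight at most $2\,\ell^*(D)$.*

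**Proof:** The recursion has depth at most $|V|$. The total size of the sets with at least three members never rises, so R3 adds polynomially many sets overall. Step 4 needs one join tree test per variable. The output is a join cutset of the input by Lemma 6.

We show by induction that $w(F)\le2w(S)$ for every weak cutset $S$ of the input. This is clear if the algorithm stops in Step 1. Otherwise, by Lemmas 6 and 1(b), $S$ is weak both for the reduced system and for the system of Step 3. The weights $w_1=w-\delta h$ are nonnegative and $w_1(v)=0$. Hence

$$w_1(F)\le w_1(F')\le2w_1(S).$$

Adding $\delta$ times Eq. 4 gives $w(F)\le2w(S)$. By Lemma 2(a), this applies to every loop cutset of every representation of $D$. □

### 3.4 A Theorem about Minimal Join Cutsets

Theorem 4 of [BG94] compares the degree sum of a minimal feedback set with that of an arbitrary one. The following counterpart compares cutsets of two different kinds.

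**Theorem 8** *Let $H$ be a nonempty reduced system, $F$ a minimal join cutset of $H$, and $S$ a weak cutset of $H$. Then $h(F)\le2h(S)$.*

We may assume that $S$ consists of variables of $H$. Minimality enters only through the next lemma.

**Lemma 9** *Every $v\in F$ has two edges leading into the same component of $G-F$.*

**Proof:** Suppose not. The remainders of the sets in each component have a join tree of their own, by the criterion of [BFMY83]. In each component at most one set contains $v$, so restoring $v$ preserves these join trees. Connect the sets that contain $v$ by a path, and attach the remaining trees arbitrarily. This shows that $F\setminus\{v\}$ is a join cutset, a contradiction. □

In Case 1, any three of the four variables include a shared pair. By Lemma 1(a), $h(S)\ge2$, while $h(F)\le4$.

In Case 2, the cycle $C$ does not have length four, since otherwise one of its two sets would have size two and lie in the other. So $C$ cannot be trivial, and $h(S)\ge1$. Suppose $F$ contains two variables of $C$. One of them, $v$, has degree 2, so $C$ is the only cycle through $v$. But Lemma 9 gives a cycle through $v$ that avoids the rest of $F$. Hence $h(F)\le1$.

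For Case 3, let $\beta$ be the number of edges of $G$ minus its number of nodes. We compare each side with $\beta$.

**Lemma 10** *In Case 3, $h(S)\ge\beta$.*

**Proof:** Let $Z$ consist of the sets whose remainder with respect to $S$ is a shared pair. Deleting from $G-S$ one edge at each node of $Z$ destroys all trivial cycles and leaves a forest. A forest has no more edges than nodes, so

$$\sum_{v\in S}(d(v)-1)+|Z|\ge\beta.$$

Both carriers of a set in $Z$ lie in $S$. Hence $\frac12\sum_{v\in S}k(v)\ge|Z|$. □

**Lemma 11** *In Case 3, $h(F)\le2\beta$.*

**Proof:** As in [CGHW98], we count by components of $G-F$. For each $v\in F$, *select* two edges as in Lemma 9. Call an edge $vf$ a *carrier edge* if $v$ is a carrier of $f$.

The *boundary edges* of a component $K$ are the edges joining it to $F$. Let $m_K$ be their number. Place a white token on each boundary edge that is not a carrier edge, and a black token on each boundary edge that is not selected. An edge may receive both. Let $t_K$ be the number of tokens of $K$.

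The quantity $|F|+\frac12\sum_{v\in F}k(v)$ counts $\frac12$ for each selected edge and $\frac12$ for each carrier edge at $F$. Therefore

$$h(F)=\sum_{v\in F}(d(v)-2)+\sum_K\Big(m_K-\frac{t_K}2\Big).$$

On the other hand, summing degrees over all nodes gives

$$2\beta=\sum_{v\in F}(d(v)-2)+\sum_K\sum_{x\in K}(d(x)-2).$$

The last inner sum is at least $m_K$ if $K$ contains a cycle, and equals $m_K-2$ if $K$ is a tree. So it suffices to prove that every tree component $K$ has at least four tokens.

Suppose first that $K$ contains no crowded set. Then it has $m_K$ white tokens, and $m_K\ge2$ because all degrees are at least 2. Its selected edges come in pairs, so the number of black tokens has the parity of $m_K$. Thus $t_K\ge4$ unless $m_K=2$ and both edges are selected. In that event all nodes of $K$ have degree 2 and both boundary edges end at the same variable. This gives a cycle as in Case 2, which is excluded.

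Now suppose that $K$ contains a crowded set, and assume $t_K\le3$. We use two observations.

First, every set of $K$ that has a boundary edge has a white token on one of its edges. This is clear for a set that is not crowded. In a crowded set, each shared pair has a member in $F$, since $K$ has no cycle, and that member is not a carrier of the set.

Second, every leaf of $K$ is a set with a boundary edge. Indeed, all degrees in $G$ are at least 2, and a variable of $K$ keeps all its neighbors.

To each carrier $c$ of a crowded set $f$ in $K$ we assign a token, as follows.

1. If $c\in F$ and $cf$ is not selected, assign the black token on $cf$.
2. If $c\in F$ and $cf$ is selected, the other selected edge of $c$ leads to a set $g\ne f$ of $K$. Assign a white token at $g$. Here $f\cap g=\{c\}$ by Eq. 3.
3. If $c\notin F$, take a leaf $g$ of $K$ in the component of $K-f$ that contains $c$. Assign a white token at $g$.

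A black token is assigned at most once.

Fix a crowded set $f$ of $K$ and a pair $\{a,b\}$ that it shares with a set $f'$. We may assume $a\in F$. There are two possibilities for $b$.

*Suppose $b\in F$.* The edges $af$ and $bf$ hold white tokens, and neither token is assigned to a carrier of $f$. So both carriers are assigned the same third token, which is a white token at some set $g\neq f$. There are no further tokens. Hence every boundary edge is selected, and only $f$ and $g$ have boundary edges.

The second selected edge of $a$ must then lead to $g$. So $a\in f\cap g$, which excludes rule 2 for both carriers. Both therefore use rule 3. This places $g$ in two different components of $K-f$, a contradiction.

*Suppose $b\notin F$.* Then $f'$ is also a crowded set of $K$, and the edges $af$ and $af'$ hold white tokens. No carrier of $f$ is assigned a token at $f'$. Rule 2 is excluded because $|f\cap f'|\ge2$, and rule 3 is excluded because $f'$ lies in the component of $K-f$ that contains $b$. The same holds with $f$ and $f'$ exchanged.

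So the carriers of $f$ and of $f'$ are all assigned one white token, at a set $g\ne f,f'$. By Eq. 3, at most one carrier of $f$ uses rule 2. The other uses rule 3, so the path in $K$ from $b$ to $g$ passes through $f$. By symmetry it passes through $f'$. But a path starting at $b$ in a tree contains only one neighbor of $b$, a contradiction. □

Lemmas 10 and 11 settle Case 3 and complete the proof of Theorem 8.

## 4 Hardness Results

The ratio 2 in Theorems 5 and 7 cannot be lowered, for the usual reason. Given a simple graph $Q$, take a binary root for each vertex and a binary common child for the ends of each edge. Every feedback set of $Q$ is a loop cutset of this network.

Conversely, the roots in a weak cutset or in a join cutset meet every cycle of $Q$. For a weak cutset this is immediate. For a join cutset, a shortest surviving cycle would be a chordless cycle of length at least four, or a triangle lying in no family. So a constant ratio below 2 would carry over to the vertex feedback set problem, and hence to vertex cover [KR08, Op26].

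We next show that Theorem 7 has no analogue in which the output is a representation together with a loop cutset of it. The obstacle is that reversals which are useful separately may together create directed cycles.

We use the following consequence of Svensson's theorem [Sv13]. Assuming UGC, for every $\eta>0$ it is NP-hard to distinguish $n$-vertex digraphs that can be made acyclic by deleting at most $\eta n$ vertices from those that require at least $(1-\eta)n$ deletions.

**Theorem 12** *Fix $r\ge2$ and $\varepsilon>0$. Assuming UGC, it is NP-hard to approximate $\ell^*(D)$ within $1+\log_2r-\varepsilon$, even when every variable has 2 or $r$ values.*

**Proof:** Put $\rho=\log_2r$, let $N$ be a large constant, and let $Q$ be a digraph with $n$ vertices. For each vertex $x$ of $Q$, create a binary variable $o_x$ and $N$ *gates*. A gate of $x$ has seven variables of its own, $u,u',a,b,s,p,q$. The variable $s$ is binary and the others have $r$ values. The arcs of the gate are

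$$u\to a,\quad u'\to a,\quad a\to b,\quad a\to s,\quad b\to s,\quad s\to p,\quad s\to q,\quad p\to q,\quad b\to o_x,$$

together with $o_z\to s$ for every arc $z\to x$ of $Q$. The resulting network $D$ is acyclic, since all arcs respect the order of types $u,u',a,b,o,s,p,q$.

Let $X$ be a smallest set for which $Q-X$ is acyclic. We claim that

$$(N-2)(1+\rho)\,|X|\ \le\ \ell^*(D)\ \le\ (N+1)\,n+\rho N|X|. \tag{5}$$

For the upper bound, in each gate of each $x\notin X$ add the arcs $o_z\to b$ for all arcs $z\to x$ of $Q$. A directed cycle in the result would alternate between variables of types $o$ and $b$, and would give a cycle of $Q-X$. So the result is acyclic. In these gates $b\to s$ is now covered, and we reverse it. This gives a representation $D'$.

Let $S$ consist of all variables of types $s$ and $o$, and of the variables $a$ in the gates of $X$. After the arcs leaving $S$ are deleted, each gate is a forest attached to its $o_x$ by a single arc. So $S$ is a loop cutset of $D'$, and it has the stated weight.

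For the lower bound, let $S$ be a loop cutset of any representation $D'$. By Lemmas 2(a) and 1(a), $S$ meets both $\{a,b,s\}$ and $\{s,p,q\}$ in each gate. Call a gate *cheap* if $S$ meets it exactly in $\{s\}$. Every other gate contributes at least $1+\rho$ to $w(S)$. Call a vertex of $Q$ cheap if at least three of its gates are cheap.

Consider a cheap gate of a cheap vertex $x$. In $D$, the families of $a$ and of $o_x$ each have at least three members outside $S$. By Lemma 2(c), the arcs $a\to b$ and $b\to o_x$ are present in $D'$.

Since $a,b\notin S$, only one family of $D'$ contains both, and it is the family of $b$. By Lemma 2(b), it contains the whole family that $s$ has in $D$. Thus $D'$ contains the path $o_z\to b\to o_x$ for every arc $z\to x$ of $Q$.

As $D'$ is acyclic, the cheap vertices induce an acyclic subgraph of $Q$. So at least $|X|$ vertices are not cheap, and each contributes at least $(N-2)(1+\rho)$. This proves Eq. 5.

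Take $\eta=1/N$. In Svensson's two cases we obtain, respectively,

$$\ell^*(D)\le(N+1+2\rho)\,n\qquad\text{and}\qquad \ell^*(D)\ge(1-1/N)(N-2)(1+\rho)\,n.$$

The ratio of these bounds tends to $1+\rho$ as $N$ grows. □

## Remark

For domain sizes between 2 and $r\ge4$, Theorems 4 and 12 match. In the worst case, a polynomial algorithm that must produce a loop cutset then gains nothing from permission to rewrite the network. For $r=2$ and $r=3$ they leave a gap between $1+\log_2r$ and 3, which we have not closed. Theorem 7 compares its output with loop cutsets, and makes no claim about the minimum join cutset.
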